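# A Short Proof of BCM Selectivity for Linearly Independent Inputs: Moment Inequalities, Random Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Intrator and Cooper (1992) concerns a linear BCM neuron whose inputs are $n$ linearly independent vectors in $\mathbb R^n$, each presented with positive probability. It states that the stable fixed points are those at which the neuron responds to exactly one input. We give a proof that computes no Hessian and uses no averaging theorem. The learning rate is assumed bounded, with divergent integral. For the averaged equation the theorem follows from two elementary inequalities between the second and third moments of the response. For the random equation, with $\varphi$-mixing input and a sufficiently small learning rate, we use the fact that every individual update is bounded by a constant times the mean update. Near a selective state the weights then converge to it almost surely and in $L^2$. The probabilities need not be distinct, and no rate of mixing is required.

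*Keywords:* BCM rule, selectivity, stability, random differential equations.

# 1 Introduction

The theory of Bienenstock, Cooper and Munro (1982; BCM) explains the selectivity of cortical neurons by a modification threshold that moves with the activity of the cell. Intrator and Cooper (1992; IC) took this threshold to be the mean squared response, which makes the averaged learning rule a gradient descent on a risk function. Their Theorem 5.1 identifies the stable states for linearly independent inputs: of the $2^n$ fixed points, exactly the $n$ selective ones are stable. Their accounts of normal rearing, monocular deprivation and strabismus rest on it.

The theorem concerns both the averaged equation and the random equation that the neuron actually follows. The original proof examines the Hessian of the risk at the fixed points. It then passes to the random equation by an averaging theorem on an infinite time interval, quoted from a separate report. This paper replaces both steps. The first becomes the observation that, at a fixed threshold, making equal responses unequal lowers the risk. The second becomes a direct estimate: with linearly independent inputs, the noise in the updates vanishes as fast as the gradient does. Only textbook facts about differential equations and probability are assumed.

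Section 2 gives the model and reviews earlier proofs. Section 3 locates the fixed points and proves the theorem. The argument for the averaged equation is complete there. The two further lemmas needed for the random equation are proved in Appendix A.

# 2 Review of the Model and of Earlier Proofs

## 2.1 Single Linear Neuron

Let $x_1,\dots,x_n$ be linearly independent vectors in $\mathbb R^n$, with probabilities $p_i>0$ that sum to one. For a synaptic weight vector $m$, the responses, the threshold and the risk are

$$
c_i=x_i\cdot m,\qquad \Theta=\sum_i p_ic_i^2,\qquad R=\frac14\Theta^2-\frac13\sum_i p_ic_i^3. \tag{2.1}
$$

The map $m\mapsto(c_1,\dots,c_n)$ is a linear bijection, so the responses may be varied freely. The modification caused by input $x_i$ and the mean modification are

$$
F_i(m)=c_i(c_i-\Theta)\,x_i,\qquad \sum_i p_iF_i=-\nabla R. \tag{2.2}
$$

The input $x(t)$ is a piecewise constant, right continuous process with $P[x(t)=x_i]=p_i$. The weights evolve from a nonrandom initial value according to

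$$
\dot m=\epsilon\,\mu(t)\sum_i w_i(t)F_i(m),\qquad m(0)=m_0, \tag{2.3}
$$

where $\epsilon>0$. In the *random equation*, $w_i(t)$ is the indicator of the event $x(t)=x_i$. In the *averaged equation*, $w_i(t)=p_i$. We make two assumptions throughout.

**(H1)** The function $\mu\ge0$ is measurable and bounded, and $\int_0^\infty\mu\,dt=\infty$. After rescaling $\epsilon$, we take $\mu\le1$.

**(H2)** Let $\mathcal F_s$ be the history of the input up to time $s$. There is a function $\varphi$, with $\varphi(t)\to0$ as $t\to\infty$, such that for all $i$ and all $s,t\geq 0$,
$$
\big|P[x(s+t)=x_i\mid\mathcal F_s]-p_i\big|\le\varphi(t)\quad\text{almost surely.}
$$

Assumption (H2) follows from the $\varphi$-mixing assumed in IC. The divergence in (H1) is necessary for the theorem to hold, as explained at the end of Section 3.

## 2.2 Some Related Work

Castellani et al. (1999) analyzed the fixed points in terms of the responses and extended the analysis to networks. The shortest earlier proof known to us is that of Lawlor and Zucker (2014, Theorem 2.2), who compute the Jacobian of the averaged equation in the same coordinates. Their statement assumes distinct probabilities. Their test also does not decide the origin, where the Jacobian vanishes.

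For the random equation, IC rely on Intrator (1990), which extends the averaging theory of Geman (see Geman, 1979). Lawlor and Zucker use a theorem of Delyon (1996) to show that a projected, discrete time variant of the rule converges to the set of critical points.

The ideas used below have the following sources.

- Lawlor and Zucker connected the BCM risk with orthogonal tensor decomposition (Anandkumar et al., 2014). Convexity in the squared coordinates, used in Lemma 3.1, is the principle identified for such problems by Belkin, Rademacher and Voss (2018). Bounding a higher moment by the second is familiar from blind deconvolution (Shalvi and Weinstein, 1990).
- Inequality (3.1) is the *strong growth condition* of Solodov (1998) and Tseng (1998); see also Schmidt and Le Roux (2013). There it is a hypothesis, whereas here it holds automatically. Lemma 3.2 adapts the associated descent argument to mixing inputs in continuous time.
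- Lemma 3.3 was suggested by the boundedness of successive projections onto finitely many hyperplanes (Aharoni et al., 1984; Bárány et al., 1991; Meshulam, 1996).

No result of these papers is assumed in the proof.

# 3 Analysis of the Fixed Points

## 3.1 Location of the Critical Points

We begin with three consequences of linear independence. The first is Proposition 5.1 of IC.

**Proposition 3.1**

*(i) The critical points of $R$ are the common zeros of $F_1,\dots,F_n$. There is exactly one for each set $S\subseteq\{1,\dots,n\}$. Its responses are $c_i=1/\sum_{j\in S}p_j$ for $i\in S$, and $c_i=0$ otherwise.*

*(ii) There is a constant $C$ such that, for all $i$ and $m$,*
$$
|F_i(m)|\le C\,|\nabla R(m)|. \tag{3.1}
$$

*(iii) Every sufficiently large closed ball about the origin is forward invariant under (2.3), whatever the input path and $\epsilon$. In particular, solutions exist for all $t\ge 0$ and are bounded.*

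*Proof* By (2.2), the vectors $p_iF_i$ are the components of $-\nabla R$ along the basis $x_1,\dots,x_n$. This gives (ii), and shows that $\nabla R=0$ exactly when every $c_i$ is $0$ or $\Theta$. If the set $S$ of nonzero responses is nonempty, then $\Theta=\Theta^2\sum_{j\in S}p_j$, which gives the values in (i). Conversely, these values make every $F_i$ vanish.

Finally, $\Theta$ is a positive definite quadratic form in $m$, while $c_i$ is linear. Hence $m\cdot F_i=c_i^2(c_i-\Theta)\le0$ for large $|m|$, which gives (iii). ♢

A critical point is called *selective* if $|S|=1$.

## 3.2 Stability of the Critical Points

We use the definition of IC. A critical point $m^*$ is *stable* if every solution starting sufficiently near it has the following property: for each $\delta>0$ there is a $\tau$ such that

$$
P\{|m(t)-m^*|^2>K\}\le\delta/K\qquad\text{for all }K>0,\ t\ge\tau. \tag{3.2}
$$

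By Markov's inequality, (3.2) holds if $m(t)\to m^*$ in $L^2$. It fails if $m(t)$ converges to another point with positive probability.

The following lemma takes the place of the Hessian computation.

**Lemma 3.1** *A selective point is a strict local minimum of $R$. No other critical point is a local minimum.*

*Proof* Let $m^*$ be the critical point belonging to $S$.

Suppose $S=\{k\}$, and put $s=\sqrt{\Theta/p_k}$. We always have $c_k\le s$. At $m^*$ the other responses vanish and $s=1/p_k$, so near $m^*$ we have $c_i\le s$ for every $i$. Hence $\sum_i p_ic_i^3\le s\Theta=p_ks^3$, and

$$
R\ \ge\ \frac14p_k^2s^4-\frac13p_ks^3\ \ge\ -\frac1{12p_k^2}\ =\ R(m^*),
$$

because the middle expression is least at $s=1/p_k$. The minimum is strict, since a nearby point of equal risk would be another critical point.

Suppose $S$ contains two indices $i\ne j$, with common response $\theta>0$. For small $z>0$, replace these two responses by $\sqrt{\theta^2+z/p_i}$ and $\sqrt{\theta^2-z/p_j}$. The threshold is unchanged, while strict convexity of $y\mapsto y^{3/2}$ gives

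$$
p_i(\theta^2+z/p_i)^{3/2}+p_j(\theta^2-z/p_j)^{3/2}>(p_i+p_j)\theta^3.
$$

So $R$ decreases.

If $S$ is empty, set every response equal to a small $z>0$. Then $R=z^4/4-z^3/3<0=R(m^*)$. ♢

This is all that the averaged equation requires. For the random equation we add two facts, proved in Appendix A.

**Lemma 3.2** *Let $B$ be a ball as in Proposition 3.1(iii), and let $\lambda>0$. There is an $\epsilon_\lambda>0$ such that, for $\epsilon\le\epsilon_\lambda$ and every $m_0\in B$, the random solution converges almost surely to a (random) critical point $m_\infty$, and*
$$
E\,e^{\lambda R(m_\infty)}\le e^{\lambda R(m_0)}. \tag{3.3}
$$

**Lemma 3.3** *Let $m^*$ be selective. For every sufficiently small $r>0$, a solution of (2.3) that starts within $r/2$ of $m^*$ stays within $r$ of it, whatever the input path and $\epsilon$.*

**Theorem 3.1** *Let the inputs be $n$ linearly independent vectors in $\mathbb R^n$ with positive probabilities, and assume (H1) and (H2). Consider the averaged equation with any $\epsilon>0$, or the random equation with any sufficiently small $\epsilon>0$. Then the stable critical points are exactly the selective ones. More precisely:*

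*(a) If $m^*$ is selective, solutions that start sufficiently near $m^*$ remain in any prescribed neighborhood of it and converge to it. For the random equation the convergence is almost sure and in $L^2$.*

*(b) If $m^*$ is any other critical point, every neighborhood of $m^*$ contains a point $m_0$ from which the averaged solution converges to a different critical point. The random solution from $m_0$ converges to a critical point other than $m^*$ with positive probability, and this probability tends to one as $\epsilon\to0$.*

*Proof* By (H1), a change of time turns the averaged equation into $\dot m=-\nabla R$ on $[0,\infty)$. The solutions of this gradient flow are bounded and its critical points are finite in number, so every solution converges to one of them. At a selective point, Lemma 3.1 makes $R-R(m^*)$ a strict Lyapunov function, which gives (a). At any other critical point the lemma supplies arbitrarily close points $m_0$ with $R(m_0)<R(m^*)$. Since $R$ never increases, the limit from $m_0$ is not $m^*$, which gives (b).

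For the random equation, fix a ball $B$ as in Lemma 3.2 with all the critical points in its interior, and let $\epsilon\le\epsilon_1$. If $m^*$ is selective, Lemma 3.3 confines nearby solutions to an arbitrarily small closed ball containing no other critical point. By Lemma 3.2 they converge to $m^*$ almost surely and, being bounded, in $L^2$. If $m^*$ is not selective, take $m_0\in B$ as in the preceding paragraph. By (3.3),

$$
P\{m_\infty=m^*\}\le e^{-\lambda[R(m^*)-R(m_0)]}\qquad\text{for }\epsilon\le\epsilon_\lambda.
$$

The right side is less than one for $\lambda=1$, and tends to zero as $\lambda\to\infty$. ♢

*Remark on the learning rate.* As printed, condition 6 of Theorem A.1 in IC makes $\mu$ integrable. In that case no critical point satisfies the definition of stability, for either equation. Indeed, $F_i(m^*)=0$ gives $|\dot m|\le C'\epsilon\mu\,|m-m^*|$ on $B$ for some constant $C'$, and hence

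$$
|m(t)-m^*|\ge|m_0-m^*|\exp\Big(-C'\epsilon\int_0^\infty\mu\,dt\Big).
$$

The divergence in (H1) therefore excludes no case in which the theorem is true.

# 4 Discussion

For linearly independent inputs, selectivity comes from a comparison of two moments. A neuron that responds equally to two patterns can lower its risk by favoring one of them, without moving its threshold. A neuron that responds to a single pattern already has, locally, the largest third moment that its threshold allows. Because the argument compares values of the risk, equal probabilities and the degenerate point at the origin cause no difficulty.

Linear independence also explains why the random equation behaves like the averaged one. Updates from different patterns cannot cancel, so they are all small when their mean is small. The noise therefore dies out by itself, and even a small constant learning rate gives convergence.

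As in IC, the threshold here is the exact mean squared response. A threshold with its own time constant defines a different dynamical system (Udeigwe et al., 2017), which the theorem does not cover.

# Appendix

## A Convergence and Confinement of the Random Solution

### A.1 Convergence to a Critical Point

We cut time into blocks and show that, in conditional mean, each block is a gradient step with small relative error.

*Proof of Lemma 3.2* The constants in $O(\cdot)$ are nonrandom and depend only on the $x_i$, the $p_i$, $B$ and $\lambda$. Let $h>0$ be small. By (H1) there are times $0=t_0<t_1<\cdots$, tending to infinity, with $\int_{t_l}^{t_{l+1}}\epsilon\mu\,dt=h$. Write $m_l=m(t_l)$ and $g_l=|\nabla R(m_l)|$, and let $E_l$ denote expectation given $\mathcal F_{t_l}$.

On block $l$, input $i$ receives the weight $h_i=\int_{t_l}^{t_{l+1}}\epsilon\mu w_i\,dt$. Choose $T>0$ so that $\varphi(t)\le h$ for $t\ge T$, and let $\epsilon\le h^2/T$. Separating the first $T$ units of time from the rest of the block, we get from (H2)

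$$
|E_lh_i-hp_i|\le\epsilon T+h^2\le2h^2. \tag{A.1}
$$

Let $D_l$ be the largest value of $|m(t)-m_l|$ on the block. The $F_i$ are Lipschitz on $B$, so (3.1) gives $D_l=O\big(h(g_l+D_l)\big)$. For small $h$ this means $D_l=O(hg_l)$, and therefore

$$
m_{l+1}-m_l=\sum_i h_iF_i(m_l)+O(h^2g_l).
$$

By (A.1), (3.1) and (2.2),

$$
E_l[m_{l+1}-m_l]=-h\nabla R(m_l)+O(h^2g_l).
$$

Taylor's formula for $V=e^{\lambda R}$ now gives

$$
E_lV(m_{l+1})=V(m_l)-\lambda hV(m_l)\,g_l^2+O(h^2g_l^2)\le V(m_l)-\kappa g_l^2. \tag{A.2}
$$

The last inequality holds with a constant $\kappa>0$ once $h$ is small enough, since $V$ has a positive minimum on $B$. Fix such an $h$, and set $\epsilon_\lambda=h^2/T$.

Taking expectations and summing, we obtain $EV(m_l)\le V(m_0)$ and $E\sum_l g_l^2<\infty$. Thus, almost surely, $g_l\to0$ and $D_l\to0$, so that $\nabla R(m(t))\to0$. The limit set of a bounded continuous path is nonempty and connected. Here it lies in the finite set of critical points, so it is a single point $m_\infty$. Bounded convergence gives (3.3). ♢

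*Remark.* The averaging theorem used in IC describes only the limit $\epsilon\to0$, and in that limit Lemma 3.3 is not needed. Let $m^*$ be selective. Take $r$ so small that the ball $|m-m^*|\le2r$ lies in $B$ and has $m^*$ as its only critical point and only minimizer of $R$. Let $\rho>R(m^*)$ be the least risk on the shell $r\le|m-m^*|\le2r$, and start with $|m_0-m^*|<r$ and $R(m_0)<\rho$. For small $h$ the sequence $m_l$ cannot jump over the shell. By (A.2) and the maximal inequality for nonnegative supermartingales, it visits the shell with probability at most $e^{-\lambda[\rho-R(m_0)]}$. Hence $P\{m_\infty=m^*\}\to1$ as $\epsilon\to0$. Lemma 3.3 makes this probability equal to one at fixed $\epsilon$, as (3.2) requires.

### A.2 Confinement Near a Selective Point

Near a selective point, input $x_i$ pushes the weights toward the hyperplane through $m^*$ orthogonal to $x_i$, up to a second order error. We absorb that error by a small correction to the squared distance from $m^*$.

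*Proof of Lemma 3.3* Let $S=\{k\}$, $u=m-m^*$ and $L=\max_i|x_i|$. From (2.1),

$$
c_i=x_i\cdot u\quad(i\ne k),\qquad \Theta-c_k=x_k\cdot u+\sum_jp_j(x_j\cdot u)^2.
$$

The remaining factors in (2.2), namely $a_i=\Theta-c_i$ for $i\ne k$ and $a_k=c_k$, all equal $1/p_k$ at $m^*$. So for small $r$ and $|u|\le r$,

$$
F_i=-a_i\,(x_i\cdot u+\xi_i)\,x_i,\qquad a_i>0,\quad|\xi_i|\le L^2r^2. \tag{A.3}
$$

For $I\subseteq\{1,\dots,n\}$, let $Q_I$ be the orthogonal projection onto $\{x_i:i\in I\}^\perp$. By linear independence there is a $d>0$ with $|Q_Ix_i|\ge d$ whenever $i\notin I$. Put $A=1+(L+L^2)^2/d^2$ and

$$
N(u)=\max_I\big\{|Q_Iu|^2+A^{|I|}r^4\big\},
$$

so that $|u|^2\le N(u)\le|u|^2+A^nr^4$. We claim that $N$ does not increase along a solution while $|u|\le r$.

Let $I$ attain the maximum at $u$, and write $y=Q_Iu$ and $b=A^{|I|}r^4$. Comparing $I$ with the empty set gives $|u-y|^2\le b$. Since $r^2\le\sqrt b$, it follows that

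$$
|(x_i\cdot u+\xi_i)-x_i\cdot y|\le(L+L^2)\sqrt b. \tag{A.4}
$$

For $i\notin I$, comparing $I$ with $I\cup\{i\}$ gives

$$
(A-1)b\le|y|^2-|Q_{I\cup\{i\}}u|^2=\frac{(x_i\cdot y)^2}{|Q_Ix_i|^2},
$$

so that $|x_i\cdot y|\ge(L+L^2)\sqrt b$. By (A.4), the numbers $x_i\cdot u+\xi_i$ and $x_i\cdot y$ cannot have opposite signs, and (A.3) gives $y\cdot F_i\le0$. For $i\in I$ we have $y\cdot F_i=0$. Therefore

$$
\frac d{dt}|Q_Iu|^2=2\epsilon\mu\sum_iw_i\;y\cdot F_i\le0.
$$

A maximum of finitely many absolutely continuous functions is absolutely continuous, and its derivative is almost everywhere that of a maximizing term. This proves the claim.

Up to the first time at which $|u|=r$, we thus have

$$
|u(t)|^2\le N(u(t))\le N(u(0))\le \frac{r^2}{4}+A^nr^4.
$$

Since $A$ does not depend on $r$, the right side is less than $r^2$ for small $r$. That time is therefore never reached. ♢
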